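\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}_p}

\title[Fisher information from one column]{\bf A short proof of the Fisher information approximation for blocks of random orthogonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $1\le q\le p\le n$, let $Z_n$ be a $p\times q$ corner of a Haar distributed orthogonal matrix of order $n$, and let $I_n$ be the Fisher information of $\sqrt n Z_n$ relative to a standard Gaussian matrix. Conditioning on all columns but one, we show that
$$I_n=\frac{pq\,[(p+1)(q+1)(d-1)+2n]}{4nd(d-3)}\qquad\text{whenever } d:=n-p-q\ge 4.$$
The only integrals needed are two moments of a beta variable. This gives a short proof of the theorem of Chen, Ma, Xie and Yao: $I_n\to0$ exactly when $pq=o(n)$, and $I_n\sim p^2q(q+1)/(4n^2)$ when $p=o(n)$ and $p\to\infty$. The condition $p\to\infty$ is missing from their statement. We show that it is necessary and give the equivalent of $I_n$ that holds for all $p=o(n)$.
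\end{abstract}

\maketitle

\section{Introduction}

Draw $\Gamma_n$ from the Haar measure on the orthogonal group $O(n)$, and keep its first $p=p_n$ rows and first $q=q_n$ columns to form $Z_n$. Write $G_n$ for a $p\times q$ array of independent $N(0,1)$ variables. A classical problem is to determine how large the block can be if $\sqrt nZ_n$ is to remain close in law to $G_n$.

In total variation, Diaconis and Freedman \cite{DF} treated one column with $p=o(n)$, and Jiang \cite{Jiang} treated $p,q=o(\sqrt n)$. Jiang and Ma \cite{JM} and Stewart \cite{St} reached the condition $pq=o(n)$. The paper \cite{JM} also shows that this condition is sharp, and covers the Hellinger distance and the Kullback--Leibler divergence.

Chen, Ma, Xie and Yao \cite{CMXY} took up the problem for the Fisher information. For probabilities $\mu$ and $\nu$ on $\R^m$ with densities $f$ and $g>0$, their normalization is
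\begin{equation}\label{def}
I(\mu|\nu)=\int\big\|\nabla\sqrt{f/g}\big\|^2g\,dx=\frac14\int\big\|\nabla\log(f/g)\big\|^2\,d\mu ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. As in \cite{CMXY}, the gradient is computed on the open set where $f$ is positive and smooth. We put $I(\mu|\nu)=+\infty$ if $\mu$ has no density, and abbreviate
$$I_n:=I(\mathcal L(\sqrt nZ_n)|\mathcal L(G_n)).$$
Theorem 1 of \cite{CMXY} asserts, for $q\le p$, that $I_n\to0$ if $pq=o(n)$, that $I_n\not\to0$ if $pq/n$ stays between two positive constants, and that $p=o(n)$ implies
\begin{equation}\label{old}
I_n=\frac{p^2q(q+1)}{4n^2}(1+o(1)).
\end{equation}
The proof given there is the only one we know of. It expresses $I_n$ through the eigenvalues of $Z_n'Z_n$, identifies them as a Jacobi ensemble, inverts the matrix model of Edelman and Sutton \cite{ES}, and expands two inverse moments to third order. The non-convergence is deduced from \cite{JM} and the logarithmic Sobolev inequality.

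We compute $I_n$ exactly, without any of these tools.

\begin{thm}\label{main}
Let $1\le q\le p\le n$ and $d=n-p-q$. If $d\ge4$, then
\begin{equation}\label{exact}
I_n=\frac{pq\,[(p+1)(q+1)(d-1)+2n]}{4nd(d-3)}.
\end{equation}
Moreover, the following hold with no assumption on $d$.
\begin{enumerate}
\item[(i)] We always have $I_n\ge p^2q^2/(4n^2)$, and $I_n\to0$ as $n\to\infty$ if and only if $pq=o(n)$.
\item[(ii)] If $p=o(n)$, then
\begin{equation}\label{new}
I_n=\frac{pq\,(pq+p+q+3)}{4n^2}(1+o(1)),
\end{equation}
and \eqref{old} holds if and only if $p\to\infty$.
\end{enumerate}
\end{thm}

This recovers every assertion of \cite[Theorem 1]{CMXY} except \eqref{old} in the case $p\not\to\infty$, where \eqref{old} is false and \eqref{new} replaces it. Remark \ref{check} confirms the correction by a separate calculation.

The idea is that the $q$ columns contribute equally to \eqref{def}, so it suffices to differentiate in the last one. Given the other columns, the last one is a linear image of a uniform point on a sphere. The proof has four steps.
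\begin{enumerate}
\item[({\bf 1}).] Recall two moments of the projection of a uniform unit vector.
\item[({\bf 2}).] Build the columns of $Z_n$ from independent projections of this kind.
\item[({\bf 3}).] Write $I_n$ in terms of the last column.
\item[({\bf 4}).] Expand the resulting square.
\end{enumerate}
The first step is classical; see \cite{DF}. The change of variables in the second is also old. It is a probabilistic form of the substitution with which Hua \cite[Chapter 2]{Hua} integrates over a matrix ball one column at a time, and Neretin \cite{Ner} gives related decompositions of Haar measure into independent parts. Our contribution is to use it to evaluate the Fisher information.

\section{Proof of Theorem \ref{main}}

Throughout, $A'$ is the transpose of $A$, $\Id$ is the identity matrix of order $p$, and square roots of positive definite matrices are positive definite.

\subsection{Projections of a uniform unit vector}

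Let $r\ge0$ be an integer and let $u$ consist of the first $p$ coordinates of a uniform unit vector $\theta\in\R^{p+r+1}$. The law of $u$ is rotation invariant. Writing $\theta$ as a standard Gaussian vector divided by its length shows that $\|u\|^2\sim{\rm Beta}(\frac p2,\frac{r+1}2)$. In polar coordinates, this says that $u$ has density
$$h_r(x)=C_{p,r}\,(1-\|x\|^2)^{(r-1)/2},\qquad \|x\|<1 .$$
The mean of $\|u\|^2(1-\|u\|^2)^{-k}$ is $B(\frac p2+1,\frac{r+1}2-k)/B(\frac p2,\frac{r+1}2)$ if $r+1>2k$, and is infinite otherwise. In particular,
\begin{align}
\E\frac{\|u\|^2}{1-\|u\|^2}&=\frac p{r-1}\qquad\text{for } r\ge2,\label{m1}\\
\E\frac{\|u\|^2}{(1-\|u\|^2)^2}&=
\begin{cases}\dfrac{p(p+r-1)}{(r-1)(r-3)},& r\ge4;\\[2mm] +\infty,& r\le3.\end{cases}\label{m2}
\end{align}

\subsection{The joint law of the columns of $Z_n$}

Let $z_1,\dots,z_q\in\R^p$ be the columns of $Z_n$, and set
$$M_0=\Id,\qquad M_j=\Id-z_1z_1'-\dots-z_jz_j'.$$

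\begin{lem}\label{columns}
Suppose $d\ge0$. Then $M_0,\dots,M_q$ are almost surely positive definite. For $1\le j\le q$, the vector $u_j:=M_{j-1}^{-1/2}z_j$ has density $h_{n-p-j}$ and is independent of $(z_1,\dots,z_{j-1})$.
\end{lem}

\begin{proof}
We argue by induction on $j$, assuming that $M_{j-1}$ is positive definite. Condition on the first $j-1$ columns of $\Gamma_n$, and complete them to an orthogonal matrix by an $n\times(n-j+1)$ matrix $V$ depending only on them. By Haar invariance, the $j$-th column of $\Gamma_n$ is $V\theta$, where $\theta$ is conditionally a uniform unit vector in $\R^{n-j+1}$. Hence $z_j=K\theta$, where $K$ consists of the first $p$ rows of $V$.

The rows of the completed matrix are orthonormal, so $KK'=M_{j-1}$. Thus $M_{j-1}^{-1/2}K$ has orthonormal rows, and $u_j=M_{j-1}^{-1/2}K\theta$ is conditionally distributed as the first $p$ coordinates of $\theta$. This law has density $h_{n-p-j}$ whatever the value of the conditioning, which gives the independence. Finally,
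\begin{equation}\label{step}
M_j=M_{j-1}^{1/2}\,(\Id-u_ju_j')\,M_{j-1}^{1/2}
\end{equation}
is almost surely positive definite, because $\|u_j\|<1$ almost surely.
\end{proof}

\begin{lem}\label{inverse}
If $d\ge1$, then $\E M_{q-1}^{-1}=\dfrac{n-p-1}{d}\,\Id$.
\end{lem}

\begin{proof}
Let $1\le j\le q-1$ and $r=n-p-j\ge2$. By rotation invariance and \eqref{m1},
$$\E(\Id-u_ju_j')^{-1}=\Id+\E\frac{u_ju_j'}{1-\|u_j\|^2}=\frac r{r-1}\,\Id .$$
Invert \eqref{step} and use the independence of $u_j$ and $M_{j-1}$ to get
$$\E M_j^{-1}=\frac{n-p-j}{n-p-j-1}\,\E M_{j-1}^{-1}.$$
The product of these factors over $1\le j\le q-1$ telescopes to $(n-p-1)/d$.
\end{proof}

\subsection{The expression of $I_n$ through the last column}

\begin{lem}\label{last}
Suppose $d\ge0$, and set $w=M_{q-1}^{-1/2}u_q/(1-\|u_q\|^2)$. Then
\begin{equation}\label{square}
I_n=\frac q4\,\E\Big\|\sqrt n\,z_q-\frac{d-1}{\sqrt n}\,w\Big\|^2 .
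\end{equation}
\end{lem}

\begin{proof}
Regard $M_j$, $u_j$ and $w$ as functions of a matrix $z=(z_1,\dots,z_q)$. By Lemma \ref{columns}, $Z_n$ lies almost surely in the open set $\Omega$ where $\Id-zz'$ is positive definite. Multiplying the conditional densities of the columns, we find that its density there is the smooth positive function
\begin{equation}\label{density}
\rho(z)=\prod_{j=1}^q(\det M_{j-1})^{-1/2}\,h_{n-p-j}\big(M_{j-1}^{-1/2}z_j\big).
\end{equation}
Only the last factor involves $z_q$, so
$$\nabla_{z_q}\log\rho=\frac{d-1}2\,\nabla_{z_q}\log\big(1-z_q'M_{q-1}^{-1}z_q\big)=-(d-1)\,w .$$
The densities of $\sqrt nZ_n$ and $G_n$ at $x\in\R^{pq}$ are proportional to $\rho(x/\sqrt n)$ and $e^{-\|x\|^2/2}$. Therefore \eqref{def} reads
$$I_n=\frac14\sum_{j=1}^q\E\Big\|\sqrt n\,z_j+\frac1{\sqrt n}\nabla_{z_j}\log\rho(Z_n)\Big\|^2 .$$
Permuting columns preserves $\Omega$ and the law of $Z_n$, hence also the continuous density $\rho$. So each of the $q$ terms equals the last one.
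\end{proof}

\subsection{The final computation}

Let $d\ge4$. Each entry of $\Gamma_n$ has second moment $1/n$, so $\E\|z_q\|^2=p/n$. By Lemma \ref{columns}, $z_q=M_{q-1}^{1/2}u_q$, where $u_q$ has density $h_d$ and is independent of $M_{q-1}$. Hence \eqref{m1}, \eqref{m2} and Lemma \ref{inverse} give
$$\E\,z_q'w=\E\frac{\|u_q\|^2}{1-\|u_q\|^2}=\frac p{d-1}$$
and
$$\E\|w\|^2=\E\frac{u_q'\,(\E M_{q-1}^{-1})\,u_q}{(1-\|u_q\|^2)^2}=\frac{n-p-1}{d}\cdot\frac{p(n-q-1)}{(d-1)(d-3)}.$$
Expanding the square in \eqref{square}, we obtain
$$I_n=\frac{pq}4\left(1-2+\frac{(d-1)(n-p-1)(n-q-1)}{nd(d-3)}\right).$$
This is \eqref{exact}, because $(d-1)(d-2)=d(d-3)+2$ and
$$(n-p-1)(n-q-1)=n(d-2)+(p+1)(q+1).$$

\medskip
\noindent\emph{Proof of} (ii). If $q\le p=o(n)$, then $d/n\to1$, and \eqref{exact} yields \eqref{new}. The ratio of the main term of \eqref{new} to that of \eqref{old} is
$$1+\frac{q+3}{p(q+1)}\in\Big[1+\frac1p,\ 1+\frac2p\Big],$$
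which tends to $1$ if and only if $p\to\infty$.

\medskip
\noindent\emph{Proof of} (i). For $d\ge4$, the bound $I_n\ge p^2q^2/(4n^2)$ follows from \eqref{exact} and $\frac{d-1}{d(d-3)}\ge\frac1n$. It also holds for the remaining values of $d$:
\begin{itemize}
\item If $d=1$, then \eqref{square} gives $I_n=pq/4$, and $pq\le n^2$.
\item If $d\in\{0,2,3\}$, then $M_{q-1}\preceq\Id$ gives $\|w\|\ge\|u_q\|/(1-\|u_q\|^2)$, so $\E\|w\|^2=\infty$ by \eqref{m2}. Since $\|z_q\|\le1$, \eqref{square} gives $I_n=\infty$.
\item If $d<0$, then $\Id-Z_nZ_n'=WW'$, where $W$ is the upper-right $p\times(n-q)$ block of $\Gamma_n$ and $n-q<p$. So $Z_n$ lies in the Lebesgue null set $\{\det(\Id-zz')=0\}$, and $I_n=\infty$.
\end{itemize}
Consequently $I_n\to0$ forces $pq=o(n)$. Conversely, if $pq=o(n)$, then $p=o(n)$, and \eqref{new} together with $pq+p+q+3\le6pq$ shows that $I_n\to0$. This proves Theorem \ref{main}. \qed

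\begin{rmk}\label{check}
For $p=q=1$ and $n\ge6$, formula \eqref{exact} becomes $I_n=\frac{3}{2n(n-5)}$. Thus $4n^2I_n\to6$, whereas \eqref{old} would give the limit $2$. Here is a direct check. The density of $\sqrt nZ_n$ is proportional to $(1-x^2/n)^{(n-3)/2}$ on $|x|<\sqrt n$ and converges pointwise to the standard normal density. The logarithmic derivative of their ratio is $(3x-x^3)/(n-x^2)$. With $\xi\sim N(0,1)$, Fatou's lemma gives
$$\liminf_{n\to\infty}4n^2I_n\ge\E(\xi^3-3\xi)^2=6.$$
The condition $p\to\infty$ is used tacitly in the proof of \cite[Lemma 2.4]{CMXY}, where terms of size $pq^2/n^3$ are absorbed into $o(p^2q^2/n^3)$.
\end{rmk}

\begin{rmk}
By \eqref{step}, $1-\|u_j\|^2=\det M_j/\det M_{j-1}$. So for $d\ge0$ the product \eqref{density} telescopes to a constant multiple of $\det(\Id-zz')^{(d-1)/2}$, the known density \cite{DEL} from which \cite{CMXY} starts. It follows that Theorem \ref{main} is unchanged if \eqref{def} is read with weak gradients, with the value $+\infty$ when there is none. Indeed, for $d\ge4$ the function $\sqrt\rho$ vanishes continuously on $\partial\Omega$ and has a square integrable gradient in $\Omega$, so the two readings agree. For $d\le3$ we used only a lower bound on $I_n$, and the weak reading gives either the same value or $+\infty$.
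\end{rmk}

\end{document}
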